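# On the Minimal Revision Problem up to Equivalence of Specification Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that cannot carry out a task should suggest a nearby task that it can. In the Minimal Revision Problem of Kim, Fainekos and Sankaranarayanan, the task is a Büchi automaton, and nearness is the number of literals deleted from its transitions. This number depends on the automaton, which the user never chose. This paper studies the distance that it induces on the tasks themselves. A deletion costs one, and replacing the automaton by an equivalent nondeterministic Büchi automaton, of any size and with any set of initial states, is free. For every fixed $k\ge1$, deciding whether $k$ deletions suffice is $(k-1)$-EXPSPACE-complete, even for a fixed system with a single trace. When $k$ and the system are inputs, the problem is TOWER-complete, and thus decidable but not elementary. If the automaton may be replaced only once, before all deletions, the problem is PSPACE-complete. Finally, it is undecidable whether finitely many deletions and replacements can turn one given specification into another.

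## I. Introduction

People who instruct robots describe the behavior that they want and leave its representation to software. In automata theoretic planning, a request is written in Linear Temporal Logic (LTL), translated into a Büchi automaton, simplified, and combined with a finite model of the robot. Whether a plan exists depends only on the language of the automaton. Hence, translators are free to return any automaton with the right language.

This changes when planning fails. Fainekos (2011) proposed that the robot answer with a weaker specification that it can satisfy. Kim, Fainekos and Sankaranarayanan (2014) measured the weakening by the number of literals deleted from the transitions of the automaton. They proved that the resulting Minimal Revision Problem (MRP) is NP-complete and gave a heuristic for it. For computational reasons, they kept the states of the automaton fixed. As a result, the distance of a request from being feasible depends on the translator.

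This paper asks what the minimal revision of the *specification* is. We keep the same deletions at the same cost, and we stop distinguishing between equivalent automata. The search space becomes infinite, so even decidability needs a proof. We show that the minimum is computable and that each further deletion raises the complexity by exactly one exponential. In contrast, MRP is solvable in polynomial time for every fixed number of deletions.

## II. Problem Formulation

The robot is modeled by a Finite State Machine (FSM) $\mathcal T$ whose states are labeled by sets of atomic propositions. The next example shows that the choice of automaton matters again after each deletion.

**Example 1 (Periodic Beacon).** Let $n$ be a prime. The task is: "Stay in $\pi_0$ and avoid $\pi_1$. Have the beacon $\pi_2$ on at times $0,n,2n,\dots$ and off at times $1,n+1,2n+1,\dots$." The robot is stuck inside both regions and its beacon is broken, so its only trace is $\{\pi_0,\pi_1\}^\omega$. The obvious automaton is a cycle of $n$ states, and it needs $n+1$ deletions.

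Every equivalent automaton needs at least $n$. Each transition on an accepting run contains $\neg\pi_1$, and the first $n$ transitions of the run are distinct. Otherwise, repeating a cycle of length less than $n$ would move one later letter through all residues modulo $n$, and that letter would have to satisfy both $\pi_2$ and $\neg\pi_2$.

However, after the two beacon literals are deleted from the cycle, it is equivalent to a single state with the self-loop $\pi_0\wedge\neg\pi_1$. A third deletion gives the feasible task "stay in $\pi_0$." △

**Problem 1 (Semantic Revision Problem, SRP).** Given a system $\mathcal T$, a specification automaton $\mathcal B$ and a number $k$, can $\mathcal B$ be made satisfiable on $\mathcal T$ by at most $k$ deletions, if it may be replaced by an equivalent automaton before each deletion?

**Assumption 1.** Throughout the paper, a replacement may be any finite nondeterministic Büchi automaton over the same propositions, with any set of initial states.

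Kim et al. use a single initial state. We allow several so that automata are closed under disjoint union.

**Contributions:** Under Assumption 1, we determine the complexity of SRP for each fixed $k\ge1$ and for variable $k$ (Theorem 1). We also determine the complexity of choosing the best automaton once and then solving MRP on it (Theorem 2). Finally, we show that the induced relaxation order on specifications is undecidable (Theorem 3).

## III. Preliminaries

Let $\Pi$ be a finite set of propositions and let $\Sigma=\mathcal P(\Pi)$. Unless the system is fixed, $\Pi$ is part of the input.

**Definition 1 (FSM).** An FSM $\mathcal T$ has a finite set $Q$ of states, a set of initial states, a transition relation and a labeling $Q\to\Sigma$. Its language $\mathcal L(\mathcal T)$ consists of its *traces*, the label sequences of the infinite paths from initial states.

**Definition 2 (Specification automaton).** A *clause* is a consistent, possibly empty, conjunction of literals. An automaton $\mathcal B$ has finitely many states, sets of initial and final states, and a finite list of transitions $(p,\gamma,q)$. Such a transition reads any letter that satisfies the clause $\gamma$. The language $\mathcal L(\mathcal B)\subseteq\Sigma^\omega$ consists of the words with a run that starts in an initial state and is infinitely often in a final state. The automaton is *satisfiable on* $\mathcal T$ if $\mathcal L(\mathcal B)\cap\mathcal L(\mathcal T)\ne\emptyset$.

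A label in disjunctive normal form corresponds to one transition per clause. A *deletion* removes one literal from one transition. NFA stands for a nondeterministic automaton on finite words.

Put $\exp_0(n)=n$ and $\exp_{m+1}(n)=2^{\exp_m(n)}$. The class $m$-EXPSPACE consists of the problems decidable in space $\exp_m(\mathrm{poly}(n))$, so 0-EXPSPACE is PSPACE. The class TOWER consists of those decidable in space $\exp_{g(n)}(1)$ for some elementary function $g$. Completeness for TOWER refers to elementary reductions (Schmitz 2016), and for the other classes to polynomial time reductions.

Let $\mathcal B$ have $n$ states. The *profile* of a finite word $w$ records $\min(|w|,2)$ and, for each pair of states, whether $w$ labels a path between them and whether it labels such a path through a final state. We use three standard facts (Büchi 1962; Sistla, Vardi and Wolper 1987).

- **(F1)** There are $2^{O(n^2)}$ profiles. From the profiles of $u$ and $v$, one can compute in polynomial time the profile of $uv$ and, if $v\neq\varepsilon$, whether $uv^\omega\in\mathcal L(\mathcal B)$.
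- **(F2)** If the nonempty words $u_i$ and $v_i$ have the same profile for each $i$, then $u_1u_2\cdots$ and $v_1v_2\cdots$ are accepted from the same states.
- **(F3)** Every infinite word lies in a set $XY^\omega$, where $X$ and $Y$ are profile classes of nonempty words. Each such set has an automaton with $2^{O(n^2)}$ states.

## IV. The Semantic Revision Problem

**Definition 3 (Distance).** For $\omega$-regular languages, write $L\to L'$ if at most one deletion turns some automaton for $L$ into an automaton for $L'$. Let $\mathbf{dist}(L,K)$ be the least $k$ for which there is a chain $L=L_0\to\cdots\to L_k=K$, or $\infty$ if there is none.

This is the usual way to pass a distance to a quotient. It is the largest function on pairs of languages that obeys the triangle inequality and never exceeds the number of deletions between representing automata.

Let $\mathrm{rev}(\mathcal B,\mathcal T)$ be the optimum of MRP, that is, the least number of deletions that make $\mathcal B$ satisfiable on $\mathcal T$. Define

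$$\mathrm{rev}^*(L,\mathcal T)=\min\{\mathrm{rev}(\mathcal B,\mathcal T):\mathcal L(\mathcal B)=L\},$$

$$\mathrm{srev}(L,\mathcal T)=\min\{\mathbf{dist}(L,K):K\cap\mathcal L(\mathcal T)\neq\emptyset\}.$$

Thus, SRP asks whether $\mathrm{srev}(\mathcal L(\mathcal B),\mathcal T)\le k$. If $\mathcal B$ has $n$ states and both languages are nonempty, then

$$\mathrm{srev}\le\mathrm{rev}^*\le\mathrm{rev}\le n|\Pi|. \tag{1}$$

For the last inequality, delete all literals on an accepting lasso with at most $n$ transitions. Example 1 shows that $\mathrm{rev}^*/\mathrm{srev}$ is unbounded.

**Theorem 1.** *Under Assumption 1:*

*(a) For every fixed $k\ge1$, SRP is $(k-1)$-EXPSPACE-complete. It is already hard for a fixed system, depending on $k$, that has exactly one trace.*

*(b) With $k$ and $\mathcal T$ in the input, SRP is TOWER-complete. This remains true if the initial specification is given as a deterministic Büchi automaton or as an LTL formula.*

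**Theorem 2.** *Under Assumption 1, deciding from $\mathcal B,\mathcal T,k$ whether $\mathrm{rev}^*(\mathcal L(\mathcal B),\mathcal T)\le k$ is PSPACE-complete.*

**Theorem 3.** *Under Assumption 1, it is undecidable from $\mathcal B$ and $\mathcal B'$ whether $\mathbf{dist}(\mathcal L(\mathcal B),\mathcal L(\mathcal B'))$ is finite.*

The upper bounds are proved in the next section. The lower bounds are in Appendix A, and Theorem 3 is proved in Appendix B.

## V. An Exact Algorithm for SRP

We first bound the size of a useful replacement. The same lemma shows that enlarging the current language never hurts.

**Lemma 1.** *Let $\mathcal B$ have $n$ states. Let $\mathcal C$ be an automaton, possibly infinite, with $\mathcal L(\mathcal C)\subseteq\mathcal L(\mathcal B)$, and let $\mathcal C'$ result from $\mathcal C$ by one deletion. Then there is an automaton $\mathcal D$ of size $2^{O(n^2+|\Pi|)}$, equivalent to $\mathcal B$, in which one deletion gives a language containing $\mathcal L(\mathcal B)\cup\mathcal L(\mathcal C')$.*

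*Proof.* Let $e$ be the revised transition, and call its one or two endpoints *ports*. For ports $p,q$, define in $\mathcal C$:

- $U_q$, the nonempty words leading from an initial state to $q$;
- $V_{pq}$, the nonempty words leading from $p$ to $q$;
- $V^F_{pq}$, the words labeling a path from $p$ to $q$ with a final state in its interior;
- $W_p$, the infinite words accepted from $p$.

The automaton $\mathcal D$ contains a disjoint copy of $\mathcal B$, the transition $e$, and the ports with their initial and final status. It also contains one gadget for each set above.

For a set of finite words, the gadget is the automaton that computes the $\mathcal B$-profile of its input. When the next letter produces the profile of a word in the set, the gadget may instead move to the port $q$. Its entry state, the profile of $\varepsilon$, is a new initial state for $U_q$ and is identified with $p$ otherwise. The only final states inside these gadgets are the profiles of one-letter words in the gadgets for $V^F_{pq}$. Hence, no accepting run stays forever in one of them. Every complete traversal of a $V^F_{pq}$ gadget has length at least two, so it meets a final state.

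The gadget for $W_p$ is entered from $p$ and never left. It accepts the union of the sets $XY^\omega$ from (F3) that meet $W_p$. The size bound follows from (F1) and (F3).

An accepting run of $\mathcal D$ outside the copy of $\mathcal B$ consists of uses of $e$, complete traversals of gadgets, and possibly an infinite tail in a $W_p$ gadget. Replace each traversed word by a word with the same profile from the corresponding set. Replace the tail by a word of $W_p$ in the same set $XY^\omega$. The result is accepted by $\mathcal C$, and thus by $\mathcal B$. By (F2), so is the original word. Therefore, $\mathcal L(\mathcal D)=\mathcal L(\mathcal B)$.

Now delete the same literal from $e$ in $\mathcal D$. An accepting run of $\mathcal C'$ that avoids $e$ reads a word of $\mathcal L(\mathcal B)$. Cut any other accepting run at its uses of $e$. The nonempty pieces can be read by the gadgets, using $V^F_{pq}$ whenever a piece between two ports has an interior final state. This gives an accepting run of the revised $\mathcal D$. ∎

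The last deletion can be handled without constructing the replacement.

**Lemma 2.** *Whether $\mathrm{rev}^*(\mathcal L(\mathcal B),\mathcal T)\le k$ can be decided in polynomial space.*

*Proof.* By (1), we may assume $k\le n|\Pi|$. Suppose that at most $k$ deletions make an equivalent automaton $\mathcal C$ satisfiable on $\mathcal T$. The product of $\mathcal T$ with the revised automaton contains a simple path to a final node and a simple cycle through that node. Each of them uses each revised transition at most $|Q|$ times. Cutting at these uses leaves at most $2k|Q|+2$ pieces.

Form a graph, the *skeleton*, whose vertices are the states of $\mathcal C$ at the ends of the pieces. Its edges are the revised transitions that were used, with their original clauses, and the nonempty pieces, each labeled by the word that it reads. The first state of the path is initial, and the first state of the cycle is final. Viewed as an automaton, the skeleton has two properties:

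1. Its language is contained in $\mathcal L(\mathcal B)$.
2. After at most $k$ deletions on its clause edges, it is satisfiable on $\mathcal T$.

Conversely, the disjoint union of $\mathcal B$ with any such skeleton witnesses $\mathrm{rev}^*\le k$.

Regard $\mathcal T$ as a Büchi automaton. Guess the skeleton and the deletions, but store only the profiles of each edge word in $\mathcal B$ and in $\mathcal T$. These are computed while the word is guessed letter by letter.

A nonempty $\omega$-regular set of labeled runs contains an ultimately periodic one. So Property 1 fails exactly when an accepting lasso of the skeleton reads some $uv^\omega\notin\mathcal L(\mathcal B)$. Likewise, Property 2 holds for the guessed deletions exactly when an accepting lasso of the revised skeleton reads some $uv^\omega\in\mathcal L(\mathcal T)$. By (F1), such lassos can be guessed edge by edge while storing only profiles. Savitch's theorem completes the proof. ∎

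**Algorithm 1** (nondeterministic). *Inputs:* $\mathcal B$ with $n$ states, $\mathcal T$, and $k\ge1$.

1. Reject if either language is empty. Otherwise, accept if $k\ge n|\Pi|$.
2. Set $\mathcal B_0\leftarrow\mathcal B$.
3. For $r=1,\dots,k-1$, guess an automaton within the size bound of Lemma 1 for $\mathcal B_{r-1}$. Reject unless it is equivalent to $\mathcal B_{r-1}$. Apply at most one deletion, and call the result $\mathcal B_r$.
4. Accept if and only if $\mathrm{rev}^*(\mathcal L(\mathcal B_{k-1}),\mathcal T)\le1$.

**Correctness:** Line 1 is justified by (1), and acceptance in Line 4 exhibits a chain of length $k$. Conversely, let $\mathcal L(\mathcal B)=L_0\to\cdots\to L_k$, where $L_k$ meets $\mathcal L(\mathcal T)$. By Lemma 1 and induction, some guesses maintain $\mathcal L(\mathcal B_r)\supseteq L_r$. One more application of the lemma shows that Line 4 accepts.

**Space usage:** If $N_r$ bounds $|\Pi|$ and the size of $\mathcal B_r$, then we can take $N_r=2^{O(N_{r-1}^2)}$. Equivalence of Büchi automata is decidable in polynomial space (Sistla, Vardi and Wolper 1987), and so is Line 4. For fixed $k$, the algorithm therefore uses space $\exp_{k-1}(\mathrm{poly})$, and Savitch's theorem removes the nondeterminism. For variable $k$, Line 1 keeps the height of the tower polynomial. An LTL input is first translated into an automaton at exponential cost. This proves the upper bounds in Theorems 1 and 2.

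## VI. Related Work

The closest work is Kim, Fainekos and Sankaranarayanan (2014), from which we take the deletions and their cost. Kim and Fainekos (2014) attach preferences to the literals. Both papers revise one given automaton. We are not aware of an earlier study of this distance modulo language equivalence.

Other distances are independent of the representation because they edit words. Examples are bounded repairability (Benedikt, Puppis and Riveros 2013) and optimal repair for $\omega$-regular properties (Dave, Krishna, Murali and Trivedi 2022). There, the cost is aggregated over the edits made to a trace. In our problem, one deletion can alter infinitely many positions, provided that some automaton reads all of them on the same transition.

Enlarging the pieces of a factorization to congruence classes, as in Lemma 1, follows the factor theory of Conway (1971), here combined with Büchi's profiles.

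Our lower bound starts from the automata of Meyer and Stockmeyer (1972) that accept all incorrect computations. Checking a long identifier by one small test per bit also underlies the hardness of regular expressions with intersection (Fürer 1980). Gaining an exponential from a succinct input is an idea from Papadimitriou and Yannakakis (1986). The new step is to show that a single deletion enforces such an intersection, and that this can be repeated whatever the order of the deletions.

Theorem 3 rests on Hooper (1966). Mortality was used for boundedness questions by Hillebrand, Kanellakis, Mairson and Vardi (1995). Wrochna (2018) simulates string rewriting by changes of single symbols.

## VII. Conclusions

The revision distance of Kim et al. induces a distance on specifications that does not depend on any translator. With unrestricted replacements, the minimal revision for this distance is computable, but not in elementary time. Choosing the best automaton once is only PSPACE-complete, so the difficulty comes from alternating deletions with replacements.

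Two questions remain open. We do not know whether $\mathrm{srev}$ can be approximated within a constant factor in elementary time. Our proofs also do not cover restricted replacements, such as those that must be deterministic.

## Appendix A: Hardness of the Semantic Revision Problem

We introduce a covering problem on finite words and show that one more deletion makes its instances exponentially more succinct. We then reduce it to SRP.

### A.1 A covering problem

A *paired alphabet* is a finite alphabet $\Gamma$ with disjoint pairs of distinct letters $(a_1,b_1),\dots,(a_m,b_m)$. A word is *plain* if it contains no $a_j$. For $M,M'\subseteq\Gamma^*$, write $M\leadsto_jM'$, a *step of type* $j$, if there are arbitrary sets $U,V,W\subseteq\Gamma^*$ with

$$U(a_jV)^*a_jW\subseteq M,\qquad M'\subseteq M\cup U(b_jV)^*b_jW. \tag{2}$$

A language $L$ is *solvable* if a possibly empty chain of steps of pairwise distinct types leads from $L$ to a language that contains all plain words.

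We use the following consequences of (2) freely. Every word of $M'$ arises from a word of $M$ by changing some letters $a_j$ to $b_j$. We always have $M\leadsto_jM$. A step remains valid if $M$ is enlarged, if $M'$ is shrunk, or if the same set is added to both.

**Lemma 3.** *Let $\Gamma\subseteq\Gamma'$, and let $(a_j,b_j)$ be a pair of $\Gamma$. Let $t$ be a word and $H$ a set of words over $\Gamma'\setminus\Gamma$. For words over $\Gamma$, put $\mu(x_1\cdots x_n)=x_1t\cdots x_nt$.*

*(i) If $L\leadsto_jL'$ over $\Gamma$, then $H\mu(L)\leadsto_jH\mu(L')$.*

*(ii) If $M\leadsto_jM'$ over $\Gamma'$ and $h\in H$, then $\{w:h\mu(w)\in M\}\leadsto_j\{w:h\mu(w)\in M'\}$.*

*Proof.* Let $U,V,W$ witness the given step. For (i), use $H\mu(U)$, $t\mu(V)$ and $t\mu(W)$. For (ii), use $\{u:h\mu(u)\in U\}$, $\{v:t\mu(v)\in V\}$ and $\{w:t\mu(w)\in W\}$, noting that every $b_j$ in $h\mu(w)$ comes from $w$. ∎

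### A.2 Compression

Fix a deterministic one-tape universal machine $\mathcal U$ that has constant factor space overhead for each simulated machine. We call its inputs *programs*. It prints a symbol $0$, $1$ or $b$ by spending one step in a state with that name. State names are distinct from tape symbols.

Suppose that $\mathcal U$ halts on $P$ within $s\ge|P|$ cells. Let $\mathrm{hist}(P,s)$ list its configurations, padded to $s$ cells and delimited by separators, including one at each end. This is a word over a fixed alphabet $\Theta$, and the printed symbols occur in it as state letters. From $(P,1^s)$ one can compute, in logarithmic space, an NFA for $\Theta^*\setminus\{\mathrm{hist}(P,s)\}$. This NFA guesses a wrong beginning, a wrong end, or a local error between consecutive configurations (Meyer and Stockmeyer 1972).

A *table of width* $s$ for an NFA lists its transitions. Each *entry* is the symbol $b$ followed by $s$-bit names of the source, the letter and the target. The first two bits of a state's name tell whether it is initial and whether it is final. A letter is named by its index in the alphabet.

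**Lemma 4.** *Let $\Gamma$ have $m$ pairs, and let $\mathcal A$ be an NFA over $\Gamma$ whose language $L$ contains $\varepsilon$. Suppose that $\mathcal U$ halts on $P$ within $s\ge|P|+|\Gamma|$ cells and prints a table of width $s$ for $\mathcal A$. From $(\Gamma,P,1^s)$, one can compute in logarithmic space an NFA for a language $\hat L\ni\varepsilon$ that is solvable if and only if $L$ is. Its alphabet depends only on $\Gamma$ and has $m+1$ pairs.*

*Proof.* Add to $\Gamma$ a fresh copy of $\Theta$, which includes $b$, and two fresh letters $a,c$. The new pair is $(a_{m+1},b_{m+1})=(a,b)$.

*Blocks.* Let $t=\mathrm{hist}(P,s)$. Each entry $\tau$ corresponds to one occurrence of $b$ in $t$. Write $t=t_\tau^-\,b\,t_\tau^+$ at this occurrence, and put $t_\tau=t_\tau^-\,a\,t_\tau^+$. Note that $t_\tau^+\ne\varepsilon$.

Every word factors uniquely as $h\,x_1g_1\cdots x_ng_n$, where $x_1,\dots,x_n$ are its letters from $\Gamma$. It is *well formed* if

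- the *header* $h$ is $c^ia$ or $c^ib$ with $1\le i\le s$, and
- each *block* $g_l$ becomes $t$ when every $a$ is changed to $b$.

Changing letters within pairs does not affect this property. Let $\mathit{Ill}$ be the set of words that are not well formed.

*Tests.* For $w=x_1\cdots x_n\in\Gamma^*$ and a sequence of entries $\rho=\tau_1\cdots\tau_n$, put

$$\mu(w)=x_1t\cdots x_nt,\qquad \mu(w,\rho)=x_1t_{\tau_1}\cdots x_nt_{\tau_n}.$$

The pair $(w,\rho)$ *passes test* $i$ if $n=0$ or if all of the following hold:

- each $\tau_l$ has letter $x_l$;
- the source of $\tau_1$ is initial and the target of $\tau_n$ is final;
- for $l<n$, the target of $\tau_l$ and the source of $\tau_{l+1}$ agree in bit $i$.

Thus, $w\in L$ if and only if $(w,\rho)$ passes all $s$ tests for a single $\rho$. Define

$$\hat L=\mathit{Ill}\ \cup\ \{c^ia\,\mu(w,\rho):1\le i\le s,\ (w,\rho)\text{ passes test }i\}.$$

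An NFA for $\mathit{Ill}$ finds a wrong header, or guesses a block and checks that it differs from $t$, reading $a$ as $b$. The NFA for the second set only has to be correct on well formed words. It checks that the header ends in $a$ and that each block contains exactly one $a$, and it scans the $3s$ printed bits after that $a$. It stores $i$, a counter up to $3s$, a letter of $\Gamma$ and a constant number of bits. Both NFAs can be produced in logarithmic space.

The new deletion will force all $s$ tests to use the same $\rho$.

**Claim 1.** *If $L$ is solvable, then so is $\hat L$.*

Take $U=\{c^i:1\le i\le s\}$ and $W=\{\varepsilon\}\cup\{t_\tau^+:\tau\text{ has a final target}\}$. Let $V$ consist of words of two kinds:

- $x\,t_\tau^-$, where $\tau$ has letter $x$ and an initial source;
- $t_\tau^+\,x\,t_\sigma^-$, where $\sigma$ has letter $x$ and starts at the target of $\tau$.

Consider a well formed word of $U(aV)^*aW$. If it has no factor from $V$, then it is some $c^ia\in\hat L$. Otherwise, the shape of the header forces its first factor from $V$ to be of the first kind. Each block has the form $t_\tau^-a$ or $t_\tau^-a\,t_\sigma^+$. It has length $|t|$ only in the second case and only if $\sigma=\tau$. Hence, the entries marked by $a$ form an accepting path of $\mathcal A$ with the right letters, and the word lies in $\hat L$. All other words of $U(aV)^*aW$ lie in $\mathit{Ill}$.

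Put $H=\{c^ib:1\le i\le s\}$. Cutting along accepting paths shows that $H\mu(L)\subseteq U(bV)^*bW$. Therefore,

$$\hat L\leadsto_{m+1}\mathit{Ill}\cup H\mu(L).$$

Now apply Lemma 3(i) to a solution of $L$. The resulting language contains $\mathit{Ill}$ and $H\mu(w)$ for every plain $w$. Hence, it contains every plain word.

**Claim 2.** *If $\hat L$ is solvable, then so is $L$.*

Let $\hat L=M_0\leadsto\cdots\leadsto M_q$ be a solution. The plain word $cb$ is not in $\hat L$ and has no letter from $\Gamma$. So some step $M_p\leadsto M_{p+1}$ has type $m+1$.

Call a position $l$ of $(w,\rho)$ a *$j$-mismatch* if $x_l=b_j$ while $\tau_l$ has letter $a_j$. Tracing words back to $\hat L$ gives the following invariant.

> **(I)** For $r\le p$, each well formed word of $M_r$ has the form $c^ia\,\mu(w,\rho)$. Every position $l$ at which $x_l$ differs from the letter of $\tau_l$ is a $j$-mismatch, for a type $j$ used in the first $r$ steps.

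Define languages over $\Gamma$ by

$$\Phi(M)=\{w:\exists\rho\ \forall i\ \ c^ia\,\mu(w,\rho)\in M\},\qquad \Psi(M)=\{w:cb\,\mu(w)\in M\}.$$

Then $\Phi(M_0)=L$, and $\Psi(M_q)$ contains all plain words. It suffices to prove that

$$\Phi(M_0)\leadsto\cdots\leadsto\Phi(M_p)\ \supseteq\ \Psi(M_{p+1})\leadsto\cdots\leadsto\Psi(M_q),$$

where each step keeps its type. The steps on the right follow from Lemma 3(ii).

*The inclusion.* Let $U,V,W$ witness the step of type $m+1$. Each $c^ib$ lies in $M_q$ and has no letter from $\Gamma$, so it lies in $M_{p+1}$. By (I), it is not in $M_p$. Hence, $c^i\in U$ for every $i$.

Let $w\in\Psi(M_{p+1})$. By (I), $cb\,\mu(w)\notin M_p$, so this word has a factorization in $U(bV)^*bW$. Changing the displayed letters $b$ to $a$ gives a well formed word of $M_p$, which must be $ca\,\mu(w,\rho)$ for some $\rho$. In particular, the $b$ of the header is displayed, and the factor from $U$ is $c$. By (2), we may replace this factor by any $c^i$ and stay in $M_p$. So $w\in\Phi(M_p)$.

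*The steps on the left.* Let $U,V,W$ witness $M_r\leadsto_jM_{r+1}$, where $r<p$. Put

$$U'=\{u:\exists\rho\ \forall i\ \ c^ia\,\mu(u,\rho)\in U\},\qquad V'=\{v:\exists\tau,\rho\ \ t_\tau\,\mu(v,\rho)\in V\},$$

and define $W'$ from $W$ as $V'$ is defined from $V$. Concatenating the witnesses shows that $U'(a_jV')^*a_jW'\subseteq\Phi(M_r)$.

Let $w\in\Phi(M_{r+1})$ with witness $\rho$, and consider the $s$ words $c^ia\,\mu(w,\rho)$. Type $j$ has not been used before. So if one of these words lies in $M_r$, then $(w,\rho)$ has no $j$-mismatch.

If one of them has a factorization in $U(b_jV)^*b_jW$, then the displayed letters $b_j$ are exactly the $j$-mismatches. Indeed, changing them to $a_j$ gives a word of $M_r$. By (I), that word has no $j$-mismatch, and each of its letters $a_j$ belongs to an entry with letter $a_j$.

Consequently, if $(w,\rho)$ has no $j$-mismatch, then all $s$ words lie in $M_r$, and $w\in\Phi(M_r)$. Otherwise, all of them factor at the same positions of $w$, and $w\in U'(b_jV')^*b_jW'$. This proves $\Phi(M_r)\leadsto_j\Phi(M_{r+1})$, and with it the claim and the lemma. ∎

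**Lemma 5.** *Given $m$ and $n$ in unary and a program $P$ on which $\mathcal U$ halts within $\exp_m(n)$ cells, one can compute in polynomial time an NFA whose language is solvable if and only if $\mathcal U$ accepts $P$. Its alphabet has $m$ pairs and depends only on $m$.*

*Proof.* Increase $n$ until $n\ge\kappa(m+|P|+1)^2$, for a sufficiently large absolute constant $\kappa$. Put $s_i=\exp_{m-i}(n)^2$ for $0\le i\le m$.

Let $\mathcal A_0$ accept the words over $\Theta$ that differ from $\mathrm{hist}(P,s_0)$ or contain the accepting state of $\mathcal U$. There are no pairs, so its language is solvable exactly when it is $\Theta^*$. This happens exactly when $\mathcal U$ accepts $P$.

For $i<m$, let $\mathcal A_{i+1}$ result from Lemma 4 with $s=s_{i+1}$ and the following program $P_i$. It runs the logarithmic space algorithm that produces $\mathcal A_i$, simulating the input $1^{s_i}$ by a binary counter, and it prints the transitions as a table of width $s_{i+1}$.

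This program consists of fixed code, the numbers $m,n,i$ in binary, and the preceding program ($P_{i-1}$, or $P$ if $i=0$). So $|P_i|\le|P|+O(m\log n)\le n$. Its work space and the lengths of the state names before padding are

$$O(n+\log s_i)=O(\exp_{m-i-1}(n)),$$

with absolute constants. Both are therefore at most $s_{i+1}$. The alphabets have size $O(m+1)$, so the hypotheses of Lemma 4 hold.

Only the programs and $\mathcal A_m$ are actually constructed. Since $s_m=n^2$, this takes polynomial time. ∎

### A.3 Reduction to SRP

**Lemma 6.** *Given an NFA for a language $L$ over an alphabet $\Gamma$ with $k-1$ pairs, one can compute in polynomial time $\mathcal B$ and $\mathcal T$ such that $\mathrm{srev}(\mathcal L(\mathcal B),\mathcal T)\le k$ if and only if $L$ is solvable. The system $\mathcal T$ has one trace and depends only on $\Gamma$.*

*Proof.* Add fresh letters $\diamond,\#$ and a fresh pair $(a_k,b_k)$, written $(a,b)$ in this proof.

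*Specification.* Let $z$ list once each letter of $\Gamma$ other than $a_1,\dots,a_{k-1}$, with one $\diamond$ at each end. For $J\subseteq\{1,\dots,k-1\}$, obtain $z_J$ from $z$ by changing $b_j$ to $a_j$ for all $j\notin J$. Let $G$ consist of the words over $\Gamma\cup\{\diamond\}$ that contain $\diamond$, except

$$z_J\ \ (J\ne\emptyset)\qquad\text{and}\qquad{\diamond}{\diamond}a_j\ \ (j<k).$$

Put $f(x_1\cdots x_n)=\#\,a\,x_1a\cdots x_na$. Let $\mathcal B$ accept $f(L\cup G)\,\#^\omega$. It has polynomial size, since the exceptions are recognized by a deterministic automaton of polynomial size.

*System.* The only trace $y$ of $\mathcal T$ is $f(z)\#^\omega$ with every $a$ changed to $b$.

*Propositions.* Group the letters into *classes*: each pair is a class, and each other letter is a class by itself. Give each class $k+1$ propositions that hold exactly on its letters. For $j\le k$, add a proposition $\pi_j$ that holds only on $a_j$. We identify letters with these valuations. So $a_j$ and $b_j$ differ only in $\pi_j$.

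**Claim 3.** *If $L$ is solvable, then $k$ deletions suffice.*

Pad a solution with trivial steps so that $L=L_0\leadsto\cdots\leadsto L_{k-1}$ uses every type once. Let $J_r$ be the set of the first $r$ types, and put $L_r^+=L_r\cup G\cup\{z_{J_r}\}$. Then $L_0^+=L\cup G$, and $L_{k-1}^+$ contains all plain words over $\Gamma\cup\{\diamond\}$.

Let $U,V,W$ witness step $r$, of type $j$, and write $z_{J_{r-1}}=u\,a_jw$. Then $U\cup\{u\}$, $V$ and $W\cup\{w\}$ witness $L_{r-1}^+\leadsto_jL_r^+$. To see the first inclusion of (2), note that a word built with exactly one of $u,w$ has one $\diamond$, so it lies in $G$. A word built with both is either $z_{J_{r-1}}$, or is longer than $z$ and ends in $\diamond$, in which case it lies in $G$. The second inclusion holds because $z_{J_r}=u\,b_jw$.

By Lemma 3(i), the languages $N_r=f(L_r^+)$ also form a chain. Extend it by a step of type $k$, with $U=\{\#\}$, $W=\{\varepsilon\}$, and $V$ the set of letters of $z$. This gives $N_k$ with $y\in N_k\#^\omega$. In all $k$ steps, the words of $U$ and $V$ are nonempty.

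Suppose that the current specification contains $N_{r-1}\#^\omega$, and let $U,V,W$ witness $N_{r-1}\leadsto_jN_r$. Build a possibly infinite automaton from a transition $e$ that reads exactly $a_j$ and has distinct endpoints. Add separate paths

- from an initial state to the source of $e$, for the words of $U$;
- from the target of $e$ to its source, for the words of $V$;
- from the target of $e$ to a final state with a $\#$-loop, for the words of $W\#$.

Its language is contained in $N_{r-1}\#^\omega$, and deleting $\pi_j$ lets $e$ read $b_j$. By Lemma 1, one replacement and one deletion yield a specification containing $N_r\#^\omega$. After $k$ rounds, the specification contains $y$.

**Claim 4.** *If $k$ deletions suffice, then $L$ is solvable.*

Let $\mathcal L(\mathcal B)=Z_0\to\cdots\to Z_k\ni y$. Each word of $Z_r$ arises from a word of $Z_{r-1}$ by making the deleted literal false at some positions. So $y$ arises from a word $x\in Z_0$ by changing the values of at most $k$ propositions. Hence, $x$ and $y$ have the same class at every position, which forces $x=f(z_\emptyset)\#^\omega$.

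For every $j\le k$, this word has $a_j$ at a position where $y$ has $b_j$. Therefore, the deleted literals are exactly $\pi_1,\dots,\pi_k$, once each. In particular, all words of all $Z_r$ use only our letters.

Put $N_r=\{w:w\#^\omega\in Z_r\}$. If round $r$ deletes $\pi_j$ from a transition $e$, then $N_{r-1}\leadsto_jN_r$. This is trivial if $e$ lies on no accepting run. Otherwise, every valuation read by $e$ occurs in $Z_{r-1}$ and satisfies $\pi_j$, so $e$ reads exactly $a_j$. In the unrevised automaton, let $U$ be the words leading from an initial state to the source of $e$, and $V$ those leading from its target to its source. Let $W$ be the words $w$ such that $w\#^\omega$ is accepted from its target. Cutting runs wherever $e$ reads $b_j$ gives (2).

Let round $r$ be the one of type $k$. Tracing $y$ back through the later rounds, we find that $N_r$ contains $\#\,b\,x_1b\cdots x_nb$, where $x_1\cdots x_n=z_J$ for some $J$. No word of $N_{r-1}$ contains $b$. So this word factors in $U(bV)^*bW$ with every $b$ displayed. Thus, $\#\in U$, $\varepsilon\in W$, and every letter of $z_J$ lies in $V$. By (2), $f(v)\in N_{r-1}$ for every word $v$ over the letters of $z_J$.

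If some $j<k$ were not in $J$, then $f({\diamond}{\diamond}a_j)\in N_{r-1}$. This word contains none of $b_1,\dots,b_k$, so it would lie in $N_0$, contrary to the definition of $G$. Hence, $z_J=z$, and $f(v)\in N_{r-1}$ for every plain $v\in\Gamma^*$. Lemma 3(ii) turns the first $r-1$ steps into a solution of $L$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* For fixed $k$, Lemmas 5 and 6 with $m=k-1$ reduce every problem in $(k-1)$-EXPSPACE to SRP on one fixed system. For $k=1$, the conditions $\mathrm{srev}\le1$ and $\mathrm{rev}^*\le1$ coincide, which gives Theorem 2. Both lemmas are uniform in $m$. Taking $m$ to be an elementary function of the input length gives TOWER-hardness.

It remains to change the format of the input, which does not change the answer. The minimal deterministic automaton of $N=f(L\cup G)\#^+$, read as a Büchi automaton, accepts $\mathcal L(\mathcal B)$. It can be computed in elementary time.

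Moreover, $N$ is *locally testable*: for some $d$, membership depends only on the prefix, the suffix and the set of factors of length at most $d$. This holds for the cofinite language of $\mathcal A_0$. It holds for $\hat L$ because headers and blocks have bounded length, and each condition concerns the header and at most two consecutive blocks. Adding $G$, applying $f$ and appending $\#^+$ preserve the property.

Hence, the minimal automaton of $N$ is counter-free (McNaughton and Papert 1971). Every counter-free deterministic Büchi automaton has an equivalent LTL formula of at most triply exponential length (Boker, Lehtinen and Sickert 2022). Such a formula can be found in elementary time, if necessary by exhaustive search. ∎

## Appendix B: Undecidability of the Relaxation Order

For $x,y\in\Sigma^\omega$, the *box* $[x,y]$ consists of the words $z$ with $x_i\cap y_i\subseteq z_i\subseteq x_i\cup y_i$ for all $i$. Call $x$ and $y$ *adjacent in* $K$ if $[x,y]\subseteq K$.

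**Lemma 7.** *Let $L\subseteq K$ be $\omega$-regular. Then $\mathbf{dist}(L,K)<\infty$ if and only if, for some $r$, every word of $K$ is joined to a word of $L$ by at most $r$ adjacencies in $K$.*

*Proof.* All languages of a chain from $L$ to $K$ are contained in $K$. Consider an accepting run on a word $y$ after a deletion. Obtain $x$ by making the deleted literal true wherever the run uses the revised transition. The same run accepts $x$ before the deletion and all of $[x,y]$ after it. So the length of the chain serves as $r$.

Conversely, put $L_0=L$, and let $L_{i+1}$ consist of the words adjacent to a word of $L_i$. The pairs $(x,y)$ with $x\in L_i$ and $[x,y]\subseteq K$ form an $\omega$-regular language over $\Sigma\times\Sigma$, by closure under Boolean operations and projection. Take a Büchi automaton for it in which each transition reads one pair $(\sigma,\sigma')$.

Label each transition by the clause that describes $\sigma$ exactly. This automaton accepts $L_i$. Now delete the literals on which $\sigma$ and $\sigma'$ disagree. The result accepts the union of the boxes. This union is $L_{i+1}$, because $z\in[x,y]$ implies $[x,z]\subseteq[x,y]$. Thus, each $\mathbf{dist}(L_i,L_{i+1})$ is finite, and $L_r=K$. ∎

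*Proof of Theorem 3.* Consider deterministic Turing machines with a two-way infinite tape, whose head moves at every step. Such a machine is *mortal* if it halts from every state and every infinite tape content. Mortality is undecidable (Hooper 1966).

Run the machine on a one-way tape instead, halting if the head would leave the tape. The machine is mortal if and only if its running times from all one-way configurations have a common finite bound. Indeed, cutting an immortal configuration far to the left of the head gives arbitrarily long runs. Conversely, arbitrarily long runs, centered at the initial head position, give an immortal configuration by compactness.

*Construction.* Use one proposition for each cell content, which is a tape symbol or a pair of a state and a tape symbol. A configuration is then an infinite word of singletons, exactly one of which carries a state.

A move applies a rule $\alpha\beta\mapsto\alpha'\beta'$ at positions $i,i+1$ and takes the head from one of them to the other. Add one proposition, a *flag*, for each rule. If such a move leads from $c$ to $c'$, let $I(c)$ consist of the words of $[c,c']$ with the flag of the rule added at position $i$. Each word of $I(c)$ determines $c$.

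Let $K$ consist of all configurations and all words of the sets $I(c)$. Let $L$ consist of the halting configurations. Automata for both are computable from the machine. The *time* of $c$, and of every word of $I(c)$, is the running time from $c$.

*Bounded time gives finite distance.* The words $c$, $c$ with the flag, $c'$ with the flag, and $c'$ form a path of three adjacencies. Every word of $I(c)$ is adjacent to the second of them. So a common bound on running times gives the bound $r$ of Lemma 7.

*Finite distance gives bounded time.* Let $x\ne y$ be adjacent. Their letterwise intersection and union lie in $K$. If neither word had a flag, their intersection would have an empty letter and no flag, which is impossible. So their union lies in some $I(c)$, with its flag at a position $i$.

Adding this flag to any word of $[x,y]$ gives a word of $[x,y]$, and hence of $K$. Such a word consists of singletons outside positions $i,i+1$, so it agrees with $c$ there and lies in $I(c)$. Thus, each of $x,y$ either lies in $I(c)$ or is a configuration in $[c,c']$. The only such configurations are $c$ and $c'$, because $\alpha\beta'$ and $\alpha'\beta$ carry zero or two states.

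Therefore, one adjacency increases the time by at most one. Words of $L$ have time zero, so the bound $r$ of Lemma 7 bounds all running times. We conclude that $\mathbf{dist}(L,K)<\infty$ if and only if the machine is mortal. ∎
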